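# Conformity on arbitrary spaces: exact conditions for the irrelevant and the independent natural extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Miranda and Zaffalon showed that, on finite spaces, the smallest joint lower prevision conforming with given marginals under epistemic irrelevance or independence, if there is one, is their irrelevant or independent natural extension. We replace finiteness by necessary and sufficient conditions on the marginals. The conditions cover all conforming marginals on arbitrary spaces, updating by natural or by regular extension, and, for independence, any finite number of variables. They show that one finite space is not enough in the case of independence. We also settle the corresponding question for the marginal extension. For two marginals of which one is tight, we settle it for the strong product too, using the solution of Barker's conjecture.

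**Keywords.** Coherent lower previsions, conformity, conglomerability, epistemic independence, regular extension, marginal extension, strong product.

## 1 Introduction

Walley's theory of coherent lower previsions [12] offers standard ways of building a joint model from local assessments: the marginal extension, the irrelevant and independent natural extensions, and the strong product. One may instead ask only that marginalising and updating the joint should return the assessments. Miranda and Zaffalon [6] called this requirement *conformity*.

They determined when conformity is possible under updating by natural extension. They then identified the smallest conforming joint, the *conforming natural extension*, with Walley's constructions [6, Propositions 3, 7 and 11]. These identifications assume that the conditioning spaces are finite, and their Example 2 shows that this assumption cannot simply be dropped. Updating by regular extension and conformity of more than two models are listed there as open problems.

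We determine exactly when the identifications hold. The central notion is *tightness*, which means that finite sets can have lower probability arbitrarily close to one. For two conforming, non-vacuous marginals, we prove that the conforming natural extension is the independent natural extension if and only if one marginal is tight and either

- the order between multiples of elements of the other credal set is determined by the singletons, or
- the elements of the other credal set are determined by the singletons, and the tight credal set contains every linear prevision in its affine hull.

We also treat vacuous marginals, irrelevance, and any finite number of independent variables, always under both updating rules.

Independent products on finite spaces were developed in [4]. On infinite spaces they may fail to exist, although they do exist when one of two spaces is finite [8]. De Bock [3] obtained an extension that always exists by working with Williams-coherence. For two variables, the lower prevision $\underline C^{ind}$ below is the unconditional part of his atom-independent natural extension. Our theorem therefore also says when his construction and Walley's give the same joint, for conforming marginals. For precise models, the extensions of a prior and a strategy are described in [10], and the background on conglomerability can be found in [2, 5].

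The paper [6] has a journal version [7], whose full text we have not been able to consult. Statement numbers refer to [6]. Our Propositions 1 and 2 adapt arguments from [6] and are only preparatory. The contribution lies in Theorems 1–5.

Section 2 fixes the notation. Section 3 deals with irrelevance, Section 4 with independence and the strong product, and Section 5 with a marginal and a conditional model. Section 6 concludes.

## 2 Preliminaries

### 2.1 Coherent lower previsions

All possibility spaces have at least two elements. We write $\mathcal L(\Omega)$ for the set of gambles (bounded real functions) on $\Omega$. Inside the argument of a functional, we identify an event $A$ with its indicator $I_A$ and a point with its singleton. A *linear prevision* is a positive linear functional of total mass one, and $\delta_x$ is the point mass at $x$. The total mass of a positive functional $\rho$ is $\|\rho\|$. Sets of functionals carry the weak* topology.

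A *coherent lower prevision* $\underline P$ is the lower envelope of a non-empty set of linear previsions. Its credal set $\mathcal M$, consisting of the linear previsions that dominate it, is convex and compact. Its conjugate is $\overline P(g)=-\underline P(-g)$, and it is *vacuous* when $\underline P(g)=\inf g$ for all $g$. Put
$$\mathcal D:=\{g:\underline P(g)\ge0\},\qquad \mathcal K:=\{\lambda Q:\lambda\ge0,\ Q\in\mathcal M\}.$$
A linear functional belongs to $\mathcal K$ if and only if it is non-negative on $\mathcal D$. In particular, $\mathcal K$ is a closed convex cone.

To update $\underline P$ on an event $B$, one takes the lower envelope of $\{P(\cdot|B):P\in\mathcal M,\ P(B)>0\}$. The *natural extension* does this when $\underline P(B)>0$, and the *regular extension* when $\overline P(B)>0$. Otherwise the updated model is vacuous on $B$ [12, Chapter 6 and Appendix J].

**We fix either one of these two rules for the rest of the paper.** We say that $\underline P$ has *full support* when every singleton has positive lower probability (natural extension) or positive upper probability (regular extension).

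Consider marginals $\underline P_i$ on spaces $\mathcal X_i$, $i=1,\dots,n$, with associated sets $\mathcal M_i,\mathcal D_i,\mathcal K_i$.

**Definition 1.** A gamble on $\mathcal X_1\times\dots\times\mathcal X_n$ is *$i$-acceptable* when each of its sections obtained by fixing all coordinates but the $i$-th belongs to $\mathcal D_i$. A positive functional is *$i$-conglomerable* when it is non-negative on all $i$-acceptable gambles.

For $n=2$ and a functional $T$ on the product space, we write $T(g,h):=T(gh)$ for $g\in\mathcal L(\mathcal X_1)$ and $h\in\mathcal L(\mathcal X_2)$. If $T$ is 2-conglomerable, then $T(g,\cdot)\in\mathcal K_2$ for every $g\ge0$, and symmetrically for the other index.

We put $(\rho\times\sigma)(f):=\rho(x\mapsto\sigma(f(x,\cdot)))$. By a *product* we mean a linear prevision obtained by iterating elements of $\mathcal M_1,\dots,\mathcal M_n$ in this way, in any order.

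### 2.2 Credal sets and singletons

A positive functional $\rho$ is the sum of its *discrete part* $\rho^a(g):=\sum_x\rho(x)g(x)$ and its *diffuse part* $\rho^d$. The latter is positive and vanishes on finite sets.

**Definition 2.** A coherent lower prevision $\underline P$ on $\mathcal L(\Omega)$ is

- *tight* when $\sup\{\underline P(F):F\text{ finite}\}=1$, or equivalently, by compactness, when $Q^d=0$ for all $Q\in\mathcal M$;
- *identified by singletons* when any two elements of $\mathcal M$ that agree on all singletons coincide;
- *ordered by singletons* when, for $Q,Q'\in\mathcal M$ and $t\in[0,1]$, the functional $Q-tQ'$ is positive as soon as it is non-negative on all singletons;
- *saturated* when every positive functional in $\mathcal K-\mathcal K$ belongs to $\mathcal K$, that is, when $\mathcal M$ contains all linear previsions in its affine hull;
- *$\mathcal Z$-minitive*, for a set $\mathcal Z$, when $\underline P(\inf_z g_z)=\inf_z\underline P(g_z)$ for every uniformly bounded family of gambles $(g_z)_{z\in\mathcal Z}$.

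A tight lower prevision is ordered by singletons, and one that is ordered by singletons is identified by them. Linear previsions are ordered by singletons and saturated. Vacuous lower previsions are saturated and $\mathcal Z$-minitive for every $\mathcal Z$.

**Lemma 1.** *If $\underline P$ is not saturated, there are $p,u\in\mathcal M$ and $c>0$ such that $p\ge cu$ and $p-tu\notin\mathcal K$ for every $t>0$.*

*Proof.* After scaling, a positive functional in $(\mathcal K-\mathcal K)\setminus\mathcal K$ has the form $Q-su$, with $Q,u\in\mathcal M$ and $s>0$. Let $t_0$ be the largest $t\ge0$ with $Q-tu\in\mathcal K$. Adding a non-negative multiple of $u$ preserves membership of $\mathcal K$, so $t_0<s$. Hence $Q-t_0u\ge(s-t_0)u$, and we take $p$ to be the normalisation of $Q-t_0u$. □

We shall need Phillips' lemma [11]: if bounded finitely additive signed measures $\sigma_k$ on all subsets of a countable set satisfy $\sigma_k(A)\to0$ for every $A$, then $\sum_x|\sigma_k(\{x\})|\to0$.

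**Lemma 2.** *Let $\underline P$ be identified by singletons, and let $\varepsilon>0$.*

*(i) For every event $B$ there is a gamble $v$, constant outside a finite set, such that $Q(B)\le Q(v)\le Q(B)+\varepsilon$ for all $Q\in\mathcal M$.*

*(ii) There is a finite set $F$ such that $\overline P(G)\le\varepsilon$ for all finite $G$ disjoint from $F$. In particular, only countably many singletons have positive upper probability.*

*Proof.* (i) The seminorm $g\mapsto\max_{Q\in\mathcal M}|Q(g)|$ is the support function of the compact convex set $\operatorname{conv}(\mathcal M\cup-\mathcal M)$. Every linear functional that is continuous for this seminorm therefore has the form $\alpha Q-\beta Q'$, with $\alpha,\beta\ge0$ and $Q,Q'\in\mathcal M$.

If such a functional vanishes on constants and singletons, then $\alpha=\beta$, and it is zero by hypothesis. By the Hahn–Banach theorem, the gambles that are constant outside a finite set are dense for the seminorm. Approximate $I_B$ within $\varepsilon/2$ and add $\varepsilon/2$.

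(ii) Otherwise there are pairwise disjoint finite sets $G_k$ and $Q_k\in\mathcal M$ with $Q_k(G_k)>\varepsilon$. Only countably many points have positive mass under some $Q_k$. Passing to a subsequence, we may thus assume that $Q_k(x)$ converges for every $x$.

All cluster points of $(Q_k)$ then agree on singletons, and so coincide. By compactness, $Q_k\to Q$ for some $Q\in\mathcal M$. Phillips' lemma, applied on $\bigcup_kG_k$, gives $Q_k(G_k)-Q(G_k)\to0$. But $Q(G_k)\to0$ by disjointness, a contradiction. □

## 3 Irrelevant products

In this section $n=2$.

**Definition 3.** A coherent lower prevision on $\mathcal L(\mathcal X_1\times\mathcal X_2)$ *conforms with $\underline P_1,\underline P_2$ under irrelevance* when it has these marginals and updating it on any $x\in\mathcal X_1$ gives $\underline P_2$ on $\mathcal L(\mathcal X_2)$. If such a joint exists, the marginals are called *conforming*.

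Let $\mathcal C^{irr}$ be the closed convex cone of positive functionals $T$ such that
$$T(\cdot,\mathcal X_2)\in\mathcal K_1,\qquad T(\mathcal X_1,\cdot)\in\mathcal K_2,\qquad T(x,\cdot)\in\mathcal K_2\quad\forall x\in\mathcal X_1.$$
It contains all products. Let $\underline C^{irr}$ be the lower envelope of the linear previsions in it.

**Proposition 1.** *The marginals are conforming under irrelevance if and only if $\underline P_1$ has full support or $\underline P_2$ is vacuous. In that case $\underline C^{irr}$ is the smallest conforming joint.*

*Proof.* If $\underline P_1$ does not have full support, some updated model is vacuous, so conformity forces $\underline P_2$ to be vacuous.

Conversely, $\underline C^{irr}$ has the right marginals because $\mathcal C^{irr}$ contains the products. For the same reason, its update on $x$ is $\underline P_2$ whenever it is computed by Bayes' rule. Under the stated condition, any other update is vacuous and so is $\underline P_2$.

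Finally, let $P$ be a linear prevision dominating a conforming joint, with $P(x)>0$. Under either rule, $P(\cdot|x)$ dominates the update on $x$. Hence every such $P$ lies in $\mathcal C^{irr}$. □

The *irrelevant natural extension* is
$$\underline P_1(\underline P_2)(f):=\underline P_1\bigl(x\mapsto\underline P_2(f(x,\cdot))\bigr).$$
Its credal set consists of the 2-conglomerable linear previsions with first marginal in $\mathcal M_1$, and these all belong to $\mathcal C^{irr}$. So $\underline C^{irr}=\underline P_1(\underline P_2)$ if and only if every element of $\mathcal C^{irr}$ is 2-conglomerable.

For a positive $T$, define
$$T_\infty(f):=T(f)-\sum_{x\in\mathcal X_1}T(I_xf)=\lim_F T(I_{F^c}f),$$
where $F$ runs over the finite subsets of $\mathcal X_1$. This functional is positive, and its first marginal is the diffuse part of that of $T$. If $f$ is 2-acceptable, so are $I_xf$ and $I_{F^c}f$. Therefore
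$$T\in\mathcal C^{irr}\text{ is 2-conglomerable}\iff T_\infty\text{ is 2-conglomerable}.\tag{1}$$

**Theorem 1.** *Let $\underline P_1,\underline P_2$ be conforming under irrelevance. Then $\underline C^{irr}=\underline P_1(\underline P_2)$ if and only if one of the following holds:*

*(a) $\underline P_1$ is tight.*

*(b) $\underline P_2$ is $\mathcal X_1$-minitive.*

*(c) $\underline P_2$ is saturated, and there is a free ultrafilter $\mathcal U$ on $\mathcal X_1$ such that $Q^d$ is a multiple of $\lim_{\mathcal U}$ for every $Q\in\mathcal M_1$ and*
$$\sup_{A\in\mathcal U}\underline P_2\Bigl(\inf_{x\in A}f(x,\cdot)\Bigr)\ge0\quad\text{for every 2-acceptable }f.\tag{2}$$

*Proof.* **Sufficiency.** Let $T\in\mathcal C^{irr}$ and let $f$ be 2-acceptable. Write $g_A:=\inf_{x\in A}f(x,\cdot)$.

Under (a), $T_\infty=0$. Under (b), $f\ge g_{\mathcal X_1}\in\mathcal D_2$, so $T(f)\ge0$.

Under (c), the functional $T_\infty(\mathcal X_1,\cdot)=T(\mathcal X_1,\cdot)-\sum_xT(x,\cdot)$ is positive and lies in $\mathcal K_2-\mathcal K_2$, hence in $\mathcal K_2$. For each $A\in\mathcal U$, $T_\infty$ is concentrated on $A\times\mathcal X_2$, so $T_\infty(f)\ge\|T_\infty\|\,\underline P_2(g_A)$. Now apply (2) and (1).

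**Necessity.** Assume that all elements of $\mathcal C^{irr}$ are 2-conglomerable. We may suppose that $\underline P_1$ is not tight and that $\underline P_2$ is not vacuous. Then $\overline P_1(x)>0$ for all $x$, by Proposition 1. We use the following observation.

> (★) Let $Q\in\mathcal M_1$ and $R\in\mathcal M_2$. Let $\pi$ be positive, with first marginal $Q^d$ and with $\|Q^a\|R+\pi(\mathcal X_1,\cdot)\in\mathcal K_2$. Then $\pi$ is 2-conglomerable.

Indeed, $T:=Q^a\times R+\pi$ belongs to $\mathcal C^{irr}$, and $T_\infty=\pi$.

*Case 1: there are $Q\in\mathcal M_1$ and $A\subseteq\mathcal X_1$ with $a:=Q^d(A)>0$ and $b:=Q^d(A^c)>0$.* We prove (b).

Let $R',R''$ be linear previsions on $\mathcal X_2$, and put $R_t:=tR'+(1-t)R''$. Suppose that $R_s\in\mathcal M_2$ for some $s\in(0,1)$. Let $t$ be the largest number in $[0,1]$ with $R_t\in\mathcal M_2$. If $t<1$, then for small $\varepsilon>0$ the functional
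$$\pi:=Q^d(I_A\,\cdot)\times R_{t+\varepsilon b}+Q^d(I_{A^c}\,\cdot)\times R_{t-\varepsilon a}$$
is positive, with marginals $Q^d$ and $(a+b)R_t$. By (★), $aR_{t+\varepsilon b}=\pi(A,\cdot)\in\mathcal K_2$, contradicting maximality. Hence $R'\in\mathcal M_2$.

It follows that $0\le\rho\le R\in\mathcal M_2$ implies $\rho\in\mathcal K_2$. Consequently every linear prevision with marginals in $\mathcal M_1$ and $\mathcal M_2$ belongs to $\mathcal C^{irr}$.

Call $N\subseteq\mathcal X_2$ *null* when $\overline P_2(N)=0$. Let $(N_x)_{x\in\mathcal X_1}$ be null events, and put $E:=\{(x,y):y\in N_x\}$ and $E_y:=\{x:y\in N_x\}$. Choose $Q_y\in\mathcal M_1$ with $Q_y(E_y)=\overline P_1(E_y)$.

For any $R\in\mathcal M_2$, the linear prevision $f\mapsto R(y\mapsto Q_y(f(\cdot,y)))$ has marginals in $\mathcal M_1$ and $\mathcal M_2$. Since $-I_E$ is 2-acceptable, this prevision gives $E$ probability zero. Thus
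$$\{y:\overline P_1(E_y)\ge\eta\}\text{ is null for every }\eta>0.\tag{3}$$

There are $\eta>0$ and a countably infinite set $Z=\{x_1,x_2,\dots\}\subseteq\mathcal X_1$ whose cofinite subsets all have upper probability at least $\eta$. If $\mathcal X_1$ is countable, take $Z=\mathcal X_1$, since $\underline P_1$ is not tight. Otherwise, for some $\eta>0$, infinitely many points have upper probability at least $\eta$.

Given a sequence of null events, let $N_{x_k}$ be the union of the first $k$ of them, and let $N_x=\emptyset$ outside $Z$. Then (3) shows that the union of the sequence is null.

Now take an arbitrary family $(N_x)$ of null events. All singletons of $\mathcal X_1$ have positive upper probability, so
$$\bigcup_xN_x=\bigcup_k\{y:\overline P_1(E_y)\ge1/k\},$$
and this event is null.

Finally, let $f$ be any gamble, $m:=\inf_x\underline P_2(f(x,\cdot))$ and $\varepsilon>0$. The event $N_x:=\{y:f(x,y)\le m-\varepsilon\}$ is null. Otherwise, restricting a suitable element of $\mathcal M_2$ to $N_x$ and normalising would give $R\in\mathcal M_2$ with $R(f(x,\cdot))\le m-\varepsilon$. Hence $g_{\mathcal X_1}\ge m-\varepsilon$ outside a null event, and $\underline P_2(g_{\mathcal X_1})\ge m$. The converse inequality is trivial, so (b) holds.

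*Case 2: there are no such $Q$ and $A$.* We prove (c).

By convexity of $\mathcal M_1$, for each $A$ either all diffuse parts vanish on $A$ or all vanish on $A^c$. As they are not all zero,
$$\mathcal U:=\{A:Q^d(A^c)=0\ \ \forall Q\in\mathcal M_1\}$$
is a free ultrafilter, and every $Q^d$ is a multiple of $\lim_{\mathcal U}$. By averaging, choose $Q\in\mathcal M_1$ with $a:=\|Q^a\|>0$ and $b:=\|Q^d\|>0$.

Suppose that $\underline P_2$ is not saturated. Take $p,u$ from Lemma 1 and put $R_t:=p+t(u-p)$. For small $\varepsilon>0$ we have $R_{\varepsilon b}\in\mathcal M_2$, while $R_{-\varepsilon a}$ is a linear prevision outside $\mathcal M_2$. Since $aR_{\varepsilon b}+bR_{-\varepsilon a}=p$, (★) shows that $Q^d\times R_{-\varepsilon a}$ is 2-conglomerable. Its second marginal then lies in $\mathcal K_2$, a contradiction.

Suppose that (2) fails for $f$. Then there is $\varepsilon>0$ such that, for each $A\in\mathcal U$, we can choose $R_A\in\mathcal M_2$ and $\phi_A:\mathcal X_2\to A$ for which
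$$\pi_A(h):=R_A\bigl(y\mapsto h(\phi_A(y),y)\bigr)$$
satisfies $\pi_A(f)\le-\varepsilon$. Direct $\mathcal U$ by reverse inclusion, and let $\pi$ be a cluster point of the net $(\pi_A)$. Its first marginal is $\lim_{\mathcal U}$, its second marginal is in $\mathcal M_2$, and $\pi(f)\le-\varepsilon$. This contradicts (★) applied to $b\pi$. □

Condition (2) is automatic when $\mathcal X_2$ is finite, because $f(x,\cdot)$ then converges uniformly along $\mathcal U$.

*Example 1.* Let $q(k):=2^{-k}$ on $\mathbb N=\{1,2,\dots\}$, and let $U,V$ be the limits along two different free ultrafilters. Take $\underline P_1=(q+U)/2$, and let $\underline P_2$ be uniform on two points. Then (c) holds, while (a) and (b) fail.

The marginals remain conforming if we replace $U$ by $(U+V)/2$, or $\underline P_2$ by the probability interval $[2/5,1/2]$. After either change all three conditions fail. ◊

## 4 Independent products

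Now let $n\ge2$. For $J\subseteq\{1,\dots,n\}$, we regard $x_J\in\mathcal X_J:=\prod_{j\in J}\mathcal X_j$ as an event in the product space. For empty $J$ it is the sure event.

**Definition 4.** A coherent joint lower prevision *conforms with $\underline P_1,\dots,\underline P_n$ under independence* when updating it on $x_J$ gives $\underline P_o$ on $\mathcal L(\mathcal X_o)$, for all $o$, all $J\not\ni o$ and all $x_J$.

The case $J=\emptyset$ fixes the marginals. Let $\mathcal C^{ind}$ be the cone of positive $T$ such that the functional $g\mapsto T(I_{x_J}g)$ on $\mathcal L(\mathcal X_o)$ belongs to $\mathcal K_o$, for all such $o$, $J$ and $x_J$. It contains all products. Let $\underline C^{ind}$ be the lower envelope of the linear previsions in it.

**Proposition 2.** *The marginals are conforming under independence if and only if, for each $i$, either $\underline P_i$ has full support or all other marginals are vacuous. In that case $\underline C^{ind}$ is the smallest conforming joint.*

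*Proof.* The proof of Proposition 1 applies once we know that $\underline C^{ind}$ is updated on $x_J$ by Bayes' rule whenever all $\underline P_j$, $j\in J$, have full support. For the regular extension, a suitable product gives $x_J$ positive probability. For the natural extension, induction on $|J|$ gives $\underline C^{ind}(x_J)\ge\prod_{j\in J}\underline P_j(x_j)>0$. □

For each $o$ and each non-empty $J\not\ni o$, consider the conditional lower prevision that assigns $\underline P_o(f(x_J,\cdot))$ to $f\in\mathcal L(\mathcal X_{J\cup\{o\}})$ given $x_J$. We call $o$ its *target*. An *independent product* is a joint with the given marginals that is coherent with all these conditionals. The smallest one, if it exists, is the *independent natural extension*. For $n=2$ this is the notion used in [6, 8], and for finite spaces it is the many-to-one notion of [4].

We recall what coherence means here [12, Section 7.1.4]. Number the conditionals $\underline P^k(\cdot|\mathcal B_k)$, $k\ge1$, and let $k=0$ stand for the joint, with the trivial partition. Take gambles $f_k$ in the respective domains, an index $l$, a gamble $f$ in the $l$-th domain and an event $B^*\in\mathcal B_l$. Then
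$$h:=\sum_k\bigl(f_k-\underline P^k(f_k|\mathcal B_k)\bigr)-I_{B^*}\bigl(f-\underline P^l(f|B^*)\bigr)\tag{4}$$
must have non-negative supremum on some *active* event. The active events are $B^*$ and those $B\in\mathcal B_k$ on which $f_k$ is not identically zero.

**Proposition 3.** *For marginals conforming under independence, the following are equivalent:*

*(i) The independent natural extension exists and equals $\underline C^{ind}$.*

*(ii) $\underline C^{ind}$ is an independent product.*

*(iii) Every element of $\mathcal C^{ind}$ is $o$-conglomerable for every $o$.*

*Proof.* Coherence of a joint $\underline P$ with the $k$-th conditional implies $\underline P(f-\underline P^k(f|\mathcal B_k))\ge0$. Take the conditional with target $o$ given all other variables. We find that every linear prevision dominating an independent product is $o$-conglomerable for every $o$, and hence lies in $\mathcal C^{ind}$. This gives (i)⇔(ii)⇒(iii).

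Assume (iii), and suppose that the gamble (4), formed with $\underline C^{ind}$, has negative supremum on every active event. It vanishes outside these events, so $h\le0$. By (iii), every linear prevision $P\in\mathcal C^{ind}$ is non-negative on each term of the sum in (4). Hence

> no such $P$ can both vanish on the last term of (4) and give positive probability to an active event.

If $l=0$, a $P$ attaining $\underline C^{ind}(f)$ does both. So let $B^*=x_J$, with target $o$. If $\overline P_j(x_j)>0$ for all $j\in J$, a product that gives $x_J$ positive probability and whose $o$-th factor attains $\underline P_o(f(x_J,\cdot))$ does both.

It remains to consider the case where $\overline P_i(x_i)=0$ for some $i\in J$. Then every $P\in\mathcal C^{ind}$ vanishes on the last term, and all marginals other than $\underline P_i$ are vacuous. Any conditioning event not involving coordinate $i$ has positive probability under a product of an element of $\mathcal M_i$ with point masses. Such an event therefore cannot be active.

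Thus $f_0=0$, and $f_k=0$ whenever the target of $k$ is $i$. The remaining terms of the sum have vacuous targets and are non-negative gambles. Since $\underline P_o$ is vacuous too, $\sup_{B^*}h\ge0$, a contradiction. □

### 4.1 Two variables

The following is our main result.

**Theorem 2.** *Let $\underline P_1,\underline P_2$ be conforming under independence. Their conforming natural extension $\underline C^{ind}$ is their independent natural extension if and only if, possibly after exchanging the two indices, one of the following holds:*

*(a) $\underline P_1$ is tight and $\underline P_2$ is ordered by singletons.*

*(b) $\underline P_1$ is tight and saturated, and $\underline P_2$ is identified by singletons.*

*(c) $\underline P_1$ is vacuous, and either $\mathcal X_1$ is finite or $\underline P_2$ is $\mathcal X_1$-minitive.*

*Proof.* We characterise condition (iii) of Proposition 3.

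**The vacuous case.** If $\underline P_1$ is vacuous, then $\mathcal C^{ind}=\mathcal C^{irr}$, and 1-conglomerability is trivial. The marginals are conforming under irrelevance for the regular extension, so Theorem 1 applies.

Here $\underline P_1$ is tight if and only if $\mathcal X_1$ is finite. If $\mathcal X_1$ is infinite, condition (c) of Theorem 1 fails, because $\mathcal M_1$ contains the limits along different free ultrafilters. So *for vacuous $\underline P_1$, condition (iii) is equivalent to (c), with the indices in this order.*

**Sufficiency of (a) and (b).** Let $T\in\mathcal C^{ind}$ be a linear prevision. By tightness $T_\infty=0$. So $T$ is 2-conglomerable, and
$$T(g,\cdot)=\sum_xg(x)T(x,\cdot)\in\mathcal K_2-\mathcal K_2\qquad\forall g\in\mathcal L(\mathcal X_1).\tag{5}$$
We first show that $T(\cdot,B)\in\mathcal K_1$ for every $B\subseteq\mathcal X_2$.

Under (a), take $g\in\mathcal D_1$ and write $T(g,\cdot)=\alpha Q-\beta Q'$, with $\alpha,\beta\ge0$ and $Q,Q'\in\mathcal M_2$. Since $T\in\mathcal C^{ind}$, this functional is non-negative on all singletons and on $\mathcal X_2$. The latter gives $\alpha\ge\beta$. As $\underline P_2$ is ordered by singletons, $T(g,\cdot)$ is positive. Hence $T(g,B)\ge0$, as required.

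Under (b), take $v$ from Lemma 2(i) for $\underline P_2$, $B$ and $\varepsilon$. Each $T(x,\cdot)$ lies in $\mathcal K_2$, so (5) gives
$$0\le T(\cdot,B)\le T(\cdot,v)\le T(\cdot,B)+\varepsilon T(\cdot,\mathcal X_2).$$
The gamble $v$ is a finite linear combination of the constant $1$ and indicators of singletons. So $T(\cdot,v)\in\mathcal K_1-\mathcal K_1$, and by saturation $T(\cdot,v)\in\mathcal K_1$. Letting $\varepsilon\to0$ gives $T(\cdot,B)\in\mathcal K_1$.

Now let $f$ be 1-acceptable with $|f|\le1$. Choose a finite $F\subseteq\mathcal X_1$ with $\overline P_1(F^c)\le\varepsilon$. Partition $\mathcal X_2$ into finitely many sets $B_k$ on which each $f(x,\cdot)$, $x\in F$, oscillates by at most $\varepsilon$. Pick $y_k\in B_k$ and put $f':=\sum_kI_{B_k}f(\cdot,y_k)$.

Then $T(f')\ge0$ and $|f-f'|\le\varepsilon+2I_{F^c}$, so $T(f)\ge-3\varepsilon$. Thus $T$ is 1-conglomerable.

**Necessity.** Assume (iii). By the vacuous case, we may suppose that neither marginal is vacuous. All singletons then have positive upper probability.

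*Step 1: both marginals are identified by singletons.* Suppose that $Q,Q'\in\mathcal M_2$ agree on singletons, but $Q'(B)>Q(B)$ for some $B$. Fix $x\in\mathcal X_1$ and $\rho\in\mathcal M_1$ with $\rho(x)=\overline P_1(x)$. Put
$$T:=\rho(x)\delta_x\times Q'+(\rho-\rho(x)\delta_x)\times Q.$$
We have $T(A,\cdot)\in\mathcal K_2$ for every $A$. Also $T(\cdot,y)=Q(y)\rho$ for every $y$, and $T(\cdot,\mathcal X_2)=\rho$. So $T\in\mathcal C^{ind}$, and (iii) yields
$$T(\cdot,B)=Q(B)\rho+\bigl(Q'(B)-Q(B)\bigr)\rho(x)\delta_x\in\mathcal K_1.$$
Unless $\rho(x)=1$, the normalisation of this functional gives $x$ a probability greater than $\overline P_1(x)$. Hence $\delta_x\in\mathcal M_1$ for every $x$, and $\underline P_1$ is vacuous, a contradiction. The argument for the other marginal is symmetric.

*Step 2: one marginal is tight.* Suppose instead that there are $Q_i\in\mathcal M_i$ with $d_i:=\|Q_i^d\|>0$, for $i=1,2$. By Step 1 and Lemma 2(ii), both spaces are countably infinite. We identify them with $\mathbb N$.

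We use a triangular event, as in the classical examples of non-conglomerability [5]. Fix $0<\varepsilon<d_1d_2$. By Lemma 2(ii), there is $m$ such that $\overline P_2(\{y:m<y\le x\})\le\varepsilon$ for all $x$. So, with $E:=\{(x,y):m<y\le x\}$, the gamble $\varepsilon-I_E$ is 2-acceptable.

But the product $f\mapsto Q_2(y\mapsto Q_1(f(\cdot,y)))$ lies in $\mathcal C^{ind}$ and gives $E$ probability at least $d_1d_2$. This contradicts (iii).

*Step 3: one of (a) and (b) holds.* Number the marginals so that $\underline P_1$ is tight. If it is saturated, (b) holds by Step 1. Otherwise take $p,u,c$ from Lemma 1.

Let $Q,Q'\in\mathcal M_2$ and $t\in[0,1]$ be such that $w:=Q-tQ'$ is non-negative on singletons. Consider
$$T:=(p-ctu)\times Q'+cu\times Q=p\times Q'+cu\times w.$$
The first expression shows that $T$ is positive and that $T(A,\cdot)\in\mathcal K_2$ for all $A$. The second gives
$$T(\cdot,B)=Q'(B)p+cw(B)u.$$
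This lies in $\mathcal K_1$ when $B$ is a singleton or $\mathcal X_2$, so $T\in\mathcal C^{ind}$. By (iii), it then lies in $\mathcal K_1$ for every $B$.

If $w(B)<0$ for some $B$, then $Q'(B)>0$, and this contradicts the choice of $p$ and $u$. Hence $w$ is positive, and (a) holds. □

In particular, the identification holds for any two conforming tight marginals. An example is given by two lower envelopes of Poisson distributions with means in compact subsets of $(0,\infty)$. On the other hand, it can fail when one variable is binary.

*Example 2.* With $q$ and $U$ as in Example 1, let $\mathcal X_2=\mathbb N$ and $\mathcal M_2=\operatorname{conv}\{q,(q+U)/2\}$. This model is identified by singletons. It is not ordered by them, since $q$ dominates $(q+U)/2$ on every singleton.

Let $\mathcal X_1=\{\omega_1,\omega_2\}$. If $\underline P_1$ is uniform, condition (b) holds. Suppose instead that the probability of $\omega_1$ ranges over $[2/5,1/2]$. The marginals are still conforming under both rules, but the conditions of Theorem 2 fail. Explicitly,
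$$T:=\delta_{\omega_1}\times\left(\tfrac13q+\tfrac16U\right)+\delta_{\omega_2}\times\tfrac12q$$
belongs to $\mathcal C^{ind}$. The gamble $f:=(I_{\omega_2}-I_{\omega_1})I_{\{y\ge2\}}$ is 1-acceptable, and $T(f)=-1/12$. So $\underline C^{ind}(f)\le-1/12$, whereas every independent product is non-negative on $f$. ◊

### 4.2 Several variables

No new obstruction appears with more than two variables.

**Theorem 3.** *Let $\underline P_1,\dots,\underline P_n$ be conforming under independence. Then $\underline C^{ind}$ is their independent natural extension if and only if every pair of them satisfies the condition of Theorem 2.*

*Proof.* Every pair is conforming, by Proposition 2. We again use Proposition 3(iii).

For necessity, take $T$ in the cone of a pair $\underline P_i,\underline P_j$, and multiply it by a product of elements of the other credal sets. The result lies in $\mathcal C^{ind}$, and so is $i$- and $j$-conglomerable. Restricting to gambles on $\mathcal X_i\times\mathcal X_j$ shows that $T$ is too.

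For sufficiency, fix $T\in\mathcal C^{ind}$ and an index $o$. We may assume that $\underline P_o$ is not vacuous, so all other marginals have full support. Split the other indices into the set $S$ of those with tight marginals and the set $W$ of the rest.

By tightness, $T(f)=\sum_{x_S}T(I_{x_S}f)$. Each functional $g\mapsto T(I_{x_S}g)$ belongs to the cone for the variables in $W\cup\{o\}$. It suffices to show that all elements of that cone are $o$-conglomerable. This holds by definition if $W=\emptyset$, and by Theorem 2 if $|W|=1$.

Let $|W|\ge2$. Any pair of indices in $W$ must satisfy (c), with infinite spaces. So one of its two marginals is vacuous, and the other, say $\underline P_j$, preserves minima of two gambles. Apply this to $-I_x$ and the constant $-s$, where $s:=\overline P_j(x)>0$. We get
$$-s-(1-s)s=-s,$$
so $s=1$. Hence $\underline P_j$ is vacuous as well.

Thus all marginals indexed by $W$ are vacuous, on infinite spaces. By the vacuous case in the proof of Theorem 2, $\underline P_o$ is $\mathcal X_j$-minitive for each $j\in W$. Iterating, it is $\mathcal X_W$-minitive. Every $o$-acceptable gamble on $\mathcal X_{W\cup\{o\}}$ therefore dominates an element of $\mathcal D_o$, which completes the proof. □

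Under the natural extension, conforming marginals are either all vacuous or all non-vacuous. The criterion then takes a simple form.

**Corollary 1.** *Let the marginals be conforming under independence for the natural extension, and not all vacuous. Then $\underline C^{ind}$ is their independent natural extension if and only if they are all tight, or exactly one is not tight and one of the following holds:*

- *the non-tight marginal is ordered by singletons;*
- *it is identified by singletons, and all other marginals are saturated.*

### 4.3 The strong product

Let $n=2$ and let $\underline P_1$ be tight, which includes the case of finite $\mathcal X_1$. The order of iteration in a product is then immaterial. The *strong product* $\underline P_1\boxtimes\underline P_2$ is the lower envelope of all products.

We need a result on tensor products. Let $K_1,K_2$ be compact convex sets, and let $A(K_i)$ denote the continuous affine functions on $K_i$. Their *maximal tensor product* consists of the bilinear forms $\beta$ on $A(K_1)\times A(K_2)$ that satisfy $\beta(1,1)=1$ and are non-negative on pairs of non-negative functions. Their *minimal tensor product* is the closed convex hull of the forms $(g,h)\mapsto g(k_1)h(k_2)$, with $k_i\in K_i$.

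> (B) The two tensor products coincide if and only if $K_1$ or $K_2$ is a Choquet simplex.

Sufficiency is due to Namioka and Phelps [9]. Necessity, known as Barker's conjecture, is proved in [1, Theorem A] in finite dimension and in the recent preprint [13] in general. We use [13] only for the necessity of (iii) below when a credal set is infinite-dimensional.

**Theorem 4.** *Let $\underline P_1$ be tight. Then $\underline C^{ind}=\underline P_1\boxtimes\underline P_2$ if and only if all of the following hold:*

*(i) Every element of $\mathcal C^{ind}$ is 1- and 2-conglomerable. For conforming marginals, this is the condition of Theorem 2.*

*(ii) At least one marginal is saturated.*

*(iii) At least one of $\mathcal M_1,\mathcal M_2$ is a Choquet simplex.*

*Proof.* Products are 1- and 2-conglomerable, and so are the elements of their closed convex hull. Hence (i) is necessary.

Suppose that neither marginal is saturated. Lemma 1 gives $p_i,u_i\in\mathcal M_i$, with a common constant $c$. Put
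$$T:=(p_1-cu_1)\times u_2+u_1\times p_2=p_1\times u_2+u_1\times(p_2-cu_2).$$
The two expressions show that $T\in\mathcal C^{ind}$.

Since $p_i-\frac c2u_i\notin\mathcal K_i$, there is $g_i\in\mathcal D_i$ with $0\le p_i(g_i)<\frac c2u_i(g_i)$. Scale it so that $u_i(g_i)=1$. Then
$$T(g_1g_2)=p_1(g_1)+p_2(g_2)-c<0,$$
while every product is non-negative on $g_1g_2$. Hence (ii) is necessary.

Now assume (i) and (ii), and let $T\in\mathcal C^{ind}$ be a linear prevision. Suppose that $\underline P_1$ is saturated; the other case is symmetric. For $h\in\mathcal D_2$, the functional $T(\cdot,h)$ is positive by 2-conglomerability. It equals $T(\cdot,h^+)-T(\cdot,h^-)$, which lies in $\mathcal K_1-\mathcal K_1$ by 1-conglomerability. So it lies in $\mathcal K_1$, and
$$T(g,h)\ge0\qquad\forall g\in\mathcal D_1,\ h\in\mathcal D_2.\tag{6}$$

The gambles, viewed as functions on $\mathcal M_i$, are uniformly dense in $A(\mathcal M_i)$, and the non-negative ones are those in $\mathcal D_i$. If $|g|\le1$ on $\mathcal M_1$ and $|h|\le1$ on $\mathcal M_2$, applying (6) to $1\pm g$ and $1\pm h$ gives $|T(g,h)|\le1$. So $T$ determines an element of the maximal tensor product of $\mathcal M_1$ and $\mathcal M_2$. This map is affine and continuous, and it is injective by tightness.

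It is also onto. Given $\beta$, put $T(f):=\sum_x\beta(I_x,f(x,\cdot))$. Each $\beta(\cdot,h)$ lies in $\mathcal K_1-\mathcal K_1$, and is therefore discrete. So $T(g,h)=\beta(g,h)$ for all $g,h$, and $T\in\mathcal C^{ind}$.

The map is thus an affine homeomorphism. It sends the closed convex hull of the products onto the minimal tensor product. By (B), the equality in the statement is equivalent to (iii). □

On finite spaces (i) is automatic, and $\underline C^{ind}$ is the independent natural extension for arbitrary marginals [4]. Moreover, a saturated model with positive lower probabilities on a finite space is linear, because the line through two of its elements would meet the boundary of the probability simplex. We obtain the following.

**Corollary 2.** *On finite spaces, the independent natural extension of two marginals equals their strong product if and only if at least one marginal is saturated and at least one credal set is a simplex. If the marginals are conforming for the natural extension, this happens exactly when one is linear or both are vacuous.*

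The sufficiency of a linear or a vacuous marginal was shown in [4].

## 5 Conformity of marginal and conditional models

Finally, consider a marginal $\underline P_1$ and, for each $x\in\mathcal X_1$, a coherent lower prevision $\underline P(\cdot|x)$ on $\mathcal L(\mathcal X_2)$ with credal set $\mathcal M_x$ and cone $\mathcal K_x$. A joint *conforms* with them when its first marginal is $\underline P_1$ and its update on each $x$ is $\underline P(\cdot|x)$.

Let $\mathcal C$ be the set of linear previsions $T$ with $T(\cdot,\mathcal X_2)\in\mathcal M_1$ and $T(x,\cdot)\in\mathcal K_x$ for all $x$. It contains every functional $f\mapsto Q(x\mapsto R_x(f(x,\cdot)))$ with $Q\in\mathcal M_1$ and $R_x\in\mathcal M_x$. Using these in place of products, the proof of Proposition 1 shows that, whenever a conforming joint exists, the smallest one is the lower envelope $\underline C$ of $\mathcal C$.

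We measure how far $\underline P(\cdot|x)$ is from being vacuous by
$$\gamma(x):=1-\inf_{y\in\mathcal X_2}\overline P(y|x).$$

**Theorem 5.** *Assume that a conforming joint exists. Then $\underline C$ is the marginal extension $\underline P_1(\underline P(\cdot|\mathcal X_1))$ if and only if $Q^d(\gamma)=0$ for every $Q\in\mathcal M_1$.*

*Proof.* Call $f$ acceptable when $\underline P(f(x,\cdot)|x)\ge0$ for all $x$. As in Section 3, the equality holds if and only if $T_\infty(f)\ge0$ for all $T\in\mathcal C$ and all acceptable $f$.

Let $f$ be acceptable with $|f|\le1$. Given $x$ and $y$, there is $R\in\mathcal M_x$ with $R(y)\ge1-\gamma(x)$. Then
$$0\le R(f(x,\cdot))\le f(x,y)+2\gamma(x).$$
So $T_\infty(f)\ge-2Q^d(\gamma)$, where $Q$ is the first marginal of $T$. This proves sufficiency.

Conversely, choose $y_x$ with $1-\overline P(y_x|x)\ge\gamma(x)/2$, and choose $R_x\in\mathcal M_x$. The gamble $f(x,y):=\overline P(y_x|x)-I_{y_x}(y)$ is acceptable. For $Q\in\mathcal M_1$, the linear prevision
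$$T(h):=Q^a\bigl(x\mapsto R_x(h(x,\cdot))\bigr)+Q^d\bigl(x\mapsto h(x,y_x)\bigr)$$
belongs to $\mathcal C$, and $T_\infty(f)\le-Q^d(\gamma)/2$. Hence the equality forces $Q^d(\gamma)=0$. □

## 6 Conclusions

The finiteness assumptions in Propositions 3, 7 and 11 of [6] can be replaced by exact conditions, under both the natural and the regular extension. Tightness of the conditioning marginals is always sufficient.

Under independence, and among non-vacuous marginals, at most one can fail to be tight. That one must still be identified by its singletons. Whether this is enough depends on a geometric property of the other credal sets, saturation, which also enters the comparison with the strong product.

Some questions remain. Our results decide when the conforming natural extension is an independent product, but they do not characterise when some other independent product exists. We have not compared it with the strong product when neither marginal is tight. Nor have we treated general collections of conditional models, or conditioning on arbitrary events.
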